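\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathop{\mathrm{E}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\lab}{\mathrm{lab}}
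\newcommand{\cut}{\mathrm{cut}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\Com}{\mathtt{Com}}
\newcommand{\Enc}{\mathtt{Enc}}
\newcommand{\Dec}{\mathtt{Dec}}
\newcommand{\Seed}{\mathtt{Seed}}
\newcommand{\Ans}{\mathtt{Ans}}
\newcommand{\iO}{\mathtt{iO}}
\newcommand{\com}{\mathit{com}}

\title{Private Answers without Private Summaries,\\ under Cryptographic Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether counting queries that can be \emph{answered} efficiently and privately, one at a time and without limit, can also be \emph{summarized} efficiently and privately. Balcer and Vadhan (ITCS 2018) showed that they can in the case of an ordinary histogram over a large universe. We show that, under cryptographic assumptions, this fails in general.

First, assuming one-way functions, we give a family of counting queries on $d$-bit rows for which a curator with polynomial memory answers any number of adaptive queries with pure differential privacy. It takes strict polynomial time per query and has error $O((d+\log(n/\eps))/\eps)$ on $n$ rows. Yet for no polynomial $n$ can an efficient algorithm produce a private summary with error below $n/2$. The data universe is a subset of $\zo^d$. It can be all of $\zo^d$ if we assume perfectly correct public-key encryption and non-interactive witness-indistinguishable proofs.

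Second, assuming one-way functions that stay secure given an oracle for statistical zero knowledge, summaries are hard even for a histogram, when membership in a bin can be tested but the bin of a row cannot be computed. One can then efficiently sample an accurate circuit whose entire truth table is private, but not one whose description is private. If indistinguishability obfuscation also exists, this histogram has an efficient \emph{computationally} private summary with per-query error $O(1/\eps)$. Under these two assumptions, computational and statistical differential privacy therefore differ for the efficient release of counting queries.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Differential privacy} \cite{DMNS06} can be offered in two ways. A \emph{curator} can keep the dataset and answer queries as they arrive, or the data holder can publish a \emph{summary} from which anyone can compute the answers. A summary is usually preferable, since nobody has to stay online or guard a secret after it is released.

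Histograms illustrate the difference. Over an exponentially large universe, the Laplace Mechanism adds noise to exponentially many counts. This causes a curator no trouble: it draws the noise for a bin when that bin is first requested, and remembers it. Publishing takes more work. Balcer and Vadhan \cite{BV18} proved that a sparse list of counts cannot match the per-query error of the Laplace Mechanism. They then matched that error, in strict polynomial time, by publishing a hash function that is programmed at the nonempty bins. They asked whether ideas of this kind can overcome the computational limitations of synthetic data \cite{UV11} for richer families of counting queries.

The most favorable case for their question is a family that a curator can already handle. All the private answers then exist and each one is easy to compute, so only a representation is missing.

\begin{quote}
\begin{center}
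{\em \textbf{From Curators to Summaries:}}
\end{center}
{\em Suppose that a differentially private curator can answer an \textbf{unlimited} number of queries from a family of counting queries, each in polynomial time. Can a private summary for that family, in \textbf{any} representation, be computed in polynomial time?}
\end{quote}

It matters that the number of queries is unlimited. Independent noise answers a few queries from any family, and this is what the original separation of the interactive and non-interactive models uses \cite{DMNS06}. Efficiency matters too. Given unbounded time, both summaries \cite{BLR13} and curators \cite{RR10,HR10} handle exponentially many counting queries with polynomially many rows.

The known way to turn a curator into a summary is to search for the queries that make it update its state, which is a learning problem \cite{GHRU11,GRU12}. Hardness of this search does not exclude other methods. Traitor tracing does exclude all efficient summaries for certain families \cite{DNRRV09,KMUZ16,GKRW18,KMUW18}, but those families do not come with unlimited curators, and the same technique proves hardness for curators \cite{Ull13}. Dwork, Naor and Vadhan \cite{DNV12} showed that a curator is severely limited if it must use fresh randomness for each query, but a summary is under no such constraint. To our knowledge the question above was open.

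We answer it negatively under cryptographic assumptions. A curator has two resources that a summary lacks: it can \emph{remember} earlier queries, and it can keep its program \emph{secret}. To tell them apart we use an intermediate notion. A \emph{stateless curator} samples a circuit $h$ once, keeps it secret, and answers each query $y$ with $h(y)$. The entire truth table of $h$ must be differentially private. For a summary, the description of $h$ must be. We show that each of the two resources makes an infeasible task feasible. Throughout, queries are computed by circuits of size polynomial in a security parameter $\lambda$, and rows have $d=\poly(\lambda)$ bits.

\begin{theorem}[Memory Helps, informal statement of Thm.~\ref{thm:state}]\label{thm:intro state}
If one-way functions exist, there is a family of counting queries over a universe $\cX\subseteq\zo^d$ with the following properties:
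\begin{itemize}
\item An $(\eps,0)$-differentially private curator answers any number of adaptive queries with simultaneous error $O((d+\log(n/\eps))/\eps)$. Its memory and its time per query are strictly bounded by $\poly(\lambda,n,1/\eps)$.
\item For every $n=\poly(\lambda)$, no efficient summary or stateless curator has per-query error below $n/2$ and is $(O(\log\lambda),1/(13n))$-differentially private, even against efficient observers.
\end{itemize}
If perfectly correct public-key encryption and non-interactive witness-indistinguishable proofs exist, we can take $\cX=\zo^d$.
\end{theorem}

Error $n/2$ is achieved by ignoring the data, and $\delta=4/n$ suffices to beat it by publishing four random rows. So the error in the lower bound is optimal, and $\delta$ is optimal up to a constant.

The family is almost a histogram. Its queries fall into groups, different groups count disjoint sets of rows, and two queries in the same group disagree on at most one element of the universe. A curator can therefore answer the first query of each group and essentially repeat that answer afterwards. A stateless algorithm has to answer each query on its own. We hide which row is the exceptional one, so its answers end up correlated with that row. The attack is a weak form of traitor tracing, as in \cite{GKRW18}. We take the use of ciphertexts as rows, and a second-moment argument for soundness, from Kowalczyk, Malkin, Ullman and Wichs \cite{KMUW18}. Sharing a value among pairs of keys goes back to \cite{CFN94,SS10}, and committing to a single exceptional ciphertext is a device from \cite{GGHRSW13}. What is new is a hard family that also has an unlimited curator.

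Our second separation concerns exact histograms. In an \emph{implicit histogram}, the queries partition the rows into bins and we can test whether a row satisfies a given query, but we may be unable to find the bin of a row. A table of salted password hashes has this form when the hash is injective for each salt. It is easy to count the users who chose a given password, but not to tell which password a user chose. The algorithms of \cite{BV18} begin by computing the nonempty bins. We show that this step cannot be avoided.

\begin{theorem}[Secrecy Helps, informal statement of Cor.~\ref{cor:stateless} and Thm.~\ref{thm:szk}]\label{thm:intro szk}
\leavevmode
\begin{itemize}
\item Every implicit histogram with $m$-bit bin names has an $(\eps,0)$-differentially private stateless curator with strict polynomial running time and simultaneous error $O((m+\log(n/\eps))/\eps)$.
\item Suppose that some one-way function remains secure given an oracle for statistical zero knowledge (SZK). Then there is an implicit histogram over $\zo^d$ such that, for every $n=\poly(\lambda)$, no efficient $(O(\log\lambda),1/(50n))$-differentially private summary has per-query error below $n/2$.
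\end{itemize}
\end{theorem}

This assumption is stronger than the existence of one-way functions, and it fails for structured candidates such as discrete exponentiation. It says that some one-way function lacks such structure. Bitansky, Degwekar and Vaikuntanathan \cite{BDV17} give oracle evidence for it, and it has also been used in learning theory \cite{CIL26}.

The proof does not trace anyone. We run the supposed mechanism on a random subsample of a larger sample, and show that privacy makes the output distribution nearly the same for any two samples from the same population. Accuracy makes the distributions far apart for populations in different bins. Estimating statistical distance is a problem in SZK \cite{SV03}, so the oracle can tell whether two batches of ciphertexts encrypt the same bit.

The first step is a form of the connection between privacy and perfect generalization \cite{CLNRW16,BGH23}, for which we give a short direct proof. Bun et al.\ \cite{BGH23} also consider datasets of encrypted bits. They use a rerandomizable scheme to make their task easy for private algorithms, and our argument shows that structure of this kind is needed. The appeal to SZK follows the limits on statistical obfuscation \cite{GR07} and on rerandomizable encryption \cite{BL13}.

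If indistinguishability obfuscation \cite{BGI12,JLS21} exists, then no efficient attack could prove Theorem~\ref{thm:intro szk}, because the lower bound is false for computational differential privacy \cite{MPRV09}.

\begin{theorem}[Computationally Private Summaries, informal statement of Thm.~\ref{thm:io}]\label{thm:intro io}
Assume one-way functions and indistinguishability obfuscation. Then:
\begin{itemize}
\item Every efficient stateless curator with pure differential privacy yields an efficient computationally private summary with the same accuracy.
\item Every implicit histogram has an efficient computationally private summary with per-query error $O(1/\eps)$.
\end{itemize}
\end{theorem}

Under the assumptions of both theorems, there is thus a histogram on which efficient summaries achieve error $O(1/\eps)$ with computational privacy, but need error $n/2$ with statistical privacy. The earlier separations of these notions for a single data holder \cite{BCV16,GIKKM23} ask for a cryptographic object, such as a proof or a specially constrained circuit, and there are barriers to a separation for low-dimensional numerical outputs \cite{GKY11,BCV16}. Vadhan \cite[Section 10]{Vad17} asked for a separation in which utility is a natural quantity, such as the error on counting queries. Corollary~\ref{cor:cdp} gives one.

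\begin{figure}[H]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcccc}
 & Statistical & Computational & Stateless & Stateful\\[-4pt]
Family & Summary & Summary & Curator & Curator\\
\hline
Ordinary histogram \cite{BV18} & yes & yes & yes & yes\\
Implicit histogram of Section~\ref{sec:szk} & no$^{b}$ & yes$^{c}$ & yes & yes\\
Family of Section~\ref{sec:state} & no$^{a}$ & no$^{a}$ & no$^{a}$ & yes
\end{tabular}
\caption{Existence of efficient, private and accurate algorithms. The marked entries assume (a) one-way functions, (b) SZK-secure one-way functions, and (c) one-way functions and indistinguishability obfuscation.}
\end{figure}

Both hard families are built from cryptographic primitives. We leave open whether either separation holds for a combinatorial family such as marginals, and whether one-way functions alone give Theorem~\ref{thm:intro state} with $\cX=\zo^d$.

\section{Preliminaries}\label{sec:pre}

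Logarithms are base 2, $\N^{-1}=\{1,1/2,1/3,\ldots\}$, and $\Delta$ denotes statistical distance. We write $\negl$ for a quantity that is $\lambda^{-\omega(1)}$ in absolute value, and we usually suppress the dependence on $\lambda$.

\subsection{Differential Privacy}

A \textbf{dataset} is a tuple $D\in\cX^n$. Two datasets are \textbf{neighbors} if they agree outside of one row.

\begin{definition}[\cite{DMNS06,MPRV09}]
A randomized algorithm $\cM$ is \textbf{$(\eps,\delta)$-differentially private} if for all neighbors $D,D'$ and all tests $T$,
\[
\Pr[T(\cM(D))=1]\le e^\eps\cdot\Pr[T(\cM(D'))=1]+\delta .
\]
It is \textbf{computationally $\eps$-private} if for every polynomial-size $T$ the inequality holds with some $\delta=\negl$.
\end{definition}

We use post-processing and basic composition without comment. For $\eps\in\N^{-1}$, let $\Geo_\eps$ be the distribution on the integers that gives $k$ probability proportional to $(1+\eps/2)^{-|k|}$. Its probabilities are rational. Suppose that an integer vector changes by at most 2 in $\ell_1$ norm between neighbors. Then adding independent $\Geo_\eps$ noise to its entries is $(\eps,0)$-differentially private \cite{GRS12}, as $(1+\eps/2)^2\le e^\eps$. For $\eta\sim\Geo_\eps$ and integers $t\ge1$,
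\begin{equation}\label{eq:tail}
\Pr[\eta\le -t]=\Pr[\eta\ge t]\le(1+\eps/2)^{-t}\le 2^{-\eps t/2}.
\end{equation}

\begin{lemma}[{\cite[Lemma 3.2]{BV18}}]\label{lem:mix}
Let $\cM,\cM':\cX^n\to\cR$ with $\cR$ finite. Suppose that $\cM$ is $(\eps,0)$-differentially private and that $\Delta(\cM(D),\cM'(D))\le\delta$ for all $D$. Let $\cD$ be a distribution on $\cR$ with
\[
\delta\le\frac{e^\eps-1}{e^\eps+1}\cdot\frac{\gamma}{1-\gamma}\cdot\min_{r\in\cR}\cD(r).
\]
Then outputting a sample of $\cD$ with probability $\gamma$, and $\cM'(D)$ otherwise, is $(\eps,0)$-differentially private.
\end{lemma}

\subsection{Counting Queries}

A \textbf{family of counting queries} consists, for each $\lambda$, of a universe $\cX\subseteq\zo^d$ and a circuit of size $\poly(\lambda)$ that maps a query description $y$ and a string $x\in\zo^d$ to a bit $q_y(x)$. We write $q_y(D)=\sum_i q_y(D_i)$.

\begin{definition}
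A family is an \textbf{implicit histogram} if there is a polynomial-size circuit $\bin$, from query descriptions to $\zo^m$, such that for all $y,y'$ and all $x\in\cX$:
\begin{itemize}
\item if $\bin(y)=\bin(y')$, then $q_y(x)=q_{y'}(x)$;
\item if $\bin(y)\ne\bin(y')$, then $q_y(x)\cdot q_{y'}(x)=0$.
\end{itemize}
\end{definition}

We say that $x$ \textbf{lies in} $\bin(y)$ if $q_y(x)=1$. Each row lies in at most one bin, and $q_y(D)$ is the number of rows that lie in $\bin(y)$.

\subsubsection{Representations}

An \textbf{efficient mechanism} $\cM$ is a polynomial-size randomized circuit that maps $D\in\cX^n$ to the description of an integer-valued circuit $h$. We consider three ways of giving access to the answers.
\begin{itemize}
\item A \textbf{summary} is an efficient mechanism whose output $h$ is private.
\item A \textbf{stateless curator} is an efficient mechanism for which the truth table $(h(y))_y$ is private.
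\item A \textbf{stateful curator} processes $D$ and then answers queries in turn, updating its memory as it goes. The transcript must be private for every adaptive analyst, whatever the number of queries.
\end{itemize}
Each of these is a special case of the next.

\subsubsection{Accuracy}

Following \cite{BV18}, a mechanism has \textbf{$(a,\beta)$-per-query accuracy} if $\Pr[|h(y)-q_y(D)|\le a]\ge1-\beta$ for all $D$ and $y$. A mechanism or curator has \textbf{$(a,\beta)$-simultaneous accuracy} if for all $D$, with probability at least $1-\beta$, all of its answers have error at most $a$. Our lower bounds need very little accuracy.

\begin{definition}
A mechanism is \textbf{nontrivially accurate} if for all $D\in\cX^n$ and all $y$,
\[
\Pr_{h\sim\cM(D)}\big[\,|h(y)-q_y(D)|<n/2\,\big]\ge 2/3 .
\]
\end{definition}

Let $\bar h(y)$ be $1$ if $h(y)\ge n/2$ and $0$ otherwise. For a nontrivially accurate mechanism, $\Pr[\bar h(y)=1]$ is at most $1/3$ when $q_y(D)=0$, and at least $2/3$ when $q_y(D)=n$.

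\subsection{Cryptographic Terminology}

In the promise problem \textbf{Statistical Difference}, we are given two circuits that sample distributions and must decide whether their distance is at least $2/3$ or at most $1/3$. Sahai and Vadhan \cite{SV03} proved that it is complete for SZK. By their Polarization Lemma, the variant with constant thresholds $a$ and $b$ reduces to it whenever $a^2>b$. We will use $a=1/3$ and $b=1/10$.

\begin{definition}
A polynomial-time function is an \textbf{SZK-secure one-way function} if there is an oracle $\cO$, correct on all instances of Statistical Difference that satisfy the promise, such that the function is one-way against polynomial-size circuits with $\cO$-gates.
\end{definition}

Both of our families use the following standard tools.

\begin{lemma}\label{lem:enc}
If one-way functions exist, there are polynomial-size circuits for a perfectly binding and computationally hiding commitment $\Com$, and for a bit-encryption scheme $(\lab,\Enc,\Dec)$ with the following properties:
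\begin{enumerate}[label=\roman*.]
\item $\Dec(\kappa,e)$ is a bit for every key $\kappa$ and string $e$, and $\Dec(\kappa,\Enc(\kappa,b))=b$ always.
\item If two keys have the same \textbf{label}, $\lab(\kappa)=\lab(\kappa')$, then $\Dec(\kappa,\cdot)=\Dec(\kappa',\cdot)$.
\item For uniform $\kappa$, the encryptions of any two bit sequences of the same polynomial length are computationally indistinguishable, even given $\lab(\kappa)$.
\end{enumerate}
If the one-way function is secure against circuits with $\cO$-gates, then so are these schemes.
\end{lemma}

\begin{proof}
One-way functions give a pseudorandom generator $G:\zo^\lambda\to\zo^{3\lambda}$ \cite{HILL99} and a pseudorandom function $F$ \cite{GGM86}. By counting, we can fix a string $R\in\zo^{3\lambda}$ that is not of the form $G(a)\oplus G(a')$. As in \cite{Naor91}, commit to each bit $b$ by $G(a)\oplus b\cdot R$ for a fresh $a$.

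A key is a pair $\kappa=(K,\rho)$, with label $\Com(K;\rho)$. An encryption of $b$ is $(r,F_K(r)\oplus b)$ for uniform $r\in\zo^\lambda$. Part \textit{i} is immediate, and Part \textit{ii} follows from binding. For Part \textit{iii}, replace the label by a commitment to zero and then $F_K$ by a random function. All the reductions involved use the adversary as a black box, which gives the last claim.
\end{proof}

A \textbf{non-interactive witness-indistinguishable proof} (NIWI) is a one-message proof system for NP with no setup, perfect completeness and perfect soundness. Proofs of the same statement from two different witnesses are computationally indistinguishable. NIWIs and perfectly correct public-key encryption both follow from the decision linear assumption in suitable bilinear groups \cite{GOS12}.

An \textbf{indistinguishability obfuscator} $\iO$ efficiently maps each circuit to an equivalent one, so that obfuscations of equivalent circuits of equal size are computationally indistinguishable. A pseudorandom function is \textbf{puncturable} if a key can be restricted to work only outside a given small set of inputs, with the values on that set remaining pseudorandom given the restricted key. Such functions exist if one-way functions do (see \cite{SW14}).

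\subsection{Model of Computation}

Our algorithms are uniform given the circuits that define the family. They toss fair coins and have strict time bounds, so every execution can be padded to the same length, as advocated in \cite{BV18}. Our lower bounds and our assumptions concern non-uniform circuits.

\section{A Histogram Mechanism with a Data-Independent Seed}\label{sec:local}

Both of our curators need a private histogram whose randomness is short and is chosen before the nonempty bins are known. We follow Cormode, Procopiuc, Srivastava and Tran \cite{CPST12} in suppressing small noisy counts and sampling the surviving empty bins directly. We use limited independence for the other bins, and Lemma~\ref{lem:mix} to obtain pure privacy.

Let $\cZ=\zo^m$. For $D\in(\cZ\cup\{\bot\})^n$ and $z\in\cZ$, let $c_z(D)$ be the number of rows equal to $z$.

\begin{theorem}\label{thm:local}
Let $m,n\ge1$ and $\eps\in\N^{-1}$. There are a randomized algorithm $\Seed_{m,n,\eps}$, which takes no data and outputs a seed $\sigma$, and a deterministic algorithm $\Ans(\sigma,z,c)$ with the following properties:
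\begin{enumerate}[label=\roman*.]
\item Both run in strict time $\poly(m,n,1/\eps)$. Given $\sigma$ and $D$, the nonzero entries of the table $(\Ans(\sigma,z,c_z(D)))_{z\in\cZ}$ can be listed within the same time.
\item This table is $(\eps,0)$-differentially private.
\item There is $a=O((m+\log(n/\eps))/\eps)$ such that for every $A\subseteq\cZ$ with $|A|\le n$, with probability at least $1-2^{-m}$ over $\sigma$,
\[
\forall z\in\cZ\ \ \Ans(\sigma,z,0)=0
\qquad\text{and}\qquad
\forall z\in A\ \ \forall c\in\{0,\ldots,n\}\ \ |\Ans(\sigma,z,c)-c|\le a .
\]
\end{enumerate}
\end{theorem}

Set
\[
k=\lceil\log(n+1)\rceil,\qquad s=m+k+\lceil\log(1/\eps)\rceil+2,\qquad t=8s/\eps,\qquad \delta=2^{-2(n+1)s}.
\]
Let $\cut(v)=0$ for $v<t$ and $\cut(v)=\min\{v,n\}$ otherwise. By \eqref{eq:tail}, the probability $p=\Pr[\eta\ge t]$ is at most $2^{-4s}$. Let $S$ map $w\ge m$ uniform bits to within distance $\delta/(4n)$ of $\Geo_\eps$ clamped to $[-n,n+t]$. This clamping does not change $\cut(c+\eta)$ for $0\le c\le n$. We identify $\zo^w$ with $\F_{2^w}$, and $\cZ$ with a subset of it.

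\begin{figure}[H]
\rule{\textwidth}{.5pt}
\begin{algorithm}
$\Seed_{m,n,\eps}$ and $\Ans(\sigma,z,c)$

\smallskip\noindent To generate a seed:
\begin{enumerate}[leftmargin=.3in]
\item With probability $2^{-s}$, draw $2n$ uniform pairs $(z,v)\in\cZ\times\{0,\ldots,2^k-1\}$. Let $U_z=\min\{v,n\}$ for the first pair that contains $z$, and $U_z=0$ if there is none. Return $\sigma=U$.
\item Otherwise return $\sigma=(B,f)$, sampled as follows.
\begin{enumerate}
\item The table $B$ is drawn, to within distance $\delta/4$, from the distribution of $(\cut(\eta_z))_{z\in\cZ}$ for independent $\eta_z\sim\Geo_\eps$, conditioned on having at most $n$ nonzero entries.
\item The polynomial $f$ is uniform among those of degree less than $n$ over $\F_{2^w}$.
\end{enumerate}
\end{enumerate}
To answer:
\begin{enumerate}[leftmargin=.3in]
\item If $\sigma=U$, return $U_z$.
\item If $\sigma=(B,f)$, return $B_z$ when $c=0$, and $\cut(c+S(f(z)))$ when $c>0$.
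\end{enumerate}
\end{algorithm}
\vspace{-.1in}
\rule{\textwidth}{.5pt}
\end{figure}

\begin{proof}[Proof of {\it i}]
Tables are stored as lists of nonzero entries. Under the conditioning in step 2a, the number $j\le n$ of nonzero entries has probability proportional to $\binom{2^m}{j}(p/(1-p))^j$. These weights are rationals of polynomial length. Given $j$, we choose $j$ distinct uniform bins, one after another. We give them independent values distributed as $\cut(\eta)$ conditioned on $\eta\ge t$.

Each of these draws, and the draw made by $S$, is either uniform on an interval of integers or is specified by polynomially many rationals of polynomial length. Inverse transform sampling therefore reaches the required distance with $\poly(m,n,1/\eps)$ coins and steps. Finally, a nonzero entry can occur only at a nonempty bin or at a bin listed in $\sigma$.
\end{proof}

\begin{proof}[Proof of {\it ii}]
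Let $\cR$ be the set of tables in $\{0,\ldots,n\}^\cZ$ with at most $2n$ nonzero entries. Let $\cM(D)$ compute $(\cut(c_z(D)+\eta_z))_z$ with independent $\eta_z\sim\Geo_\eps$, and replace the result by the zero table if it is not in $\cR$. Then $\cM$ is $(\eps,0)$-differentially private. Let $\cM'(D)\in\cR$ be the table obtained from a seed $(B,f)$.

We may think of $\cM$ as drawing one full table of noise for use at the empty bins, and separate noise for the nonempty bins. The first table has more than $n$ entries of value at least $t$ with probability at most
\[
(2^mp)^{n+1}\le2^{-3(n+1)s}\le\delta/2 .
\]
Condition on this not happening. Then no replacement occurs, and the empty bins follow the distribution targeted in step 2a. The values of $f$ at the at most $n$ nonempty bins are independent and uniform. Hence
\[
\Delta(\cM(D),\cM'(D))\le\frac\delta2+\frac\delta4+n\cdot\frac{\delta}{4n}=\delta .
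\]

Step 1 produces each table in $\cR$ with probability at least $2^{-2n(m+k)}\ge2^{-2ns}$. Also $(e^\eps-1)/(e^\eps+1)\ge\eps/3\ge2^{-s}$. So Lemma~\ref{lem:mix} applies with $\gamma=2^{-s}$.
\end{proof}

\begin{proof}[Proof of {\it iii}]
Except with probability $2^{-s}+2^mp+2np+\delta\le4\cdot2^{-s}\le2^{-m}$, the seed has the form $(B,f)$, the table $B$ is zero, and $|S(f(z))|<t$ for all $z\in A$. In this case a count at a bin of $A$ is either reported with error less than $t$, or is less than $2t$ and reported as zero. Take $a=2t$.
\end{proof}

\begin{corollary}\label{cor:stateless}
For every $\eps\in\N^{-1}$, every implicit histogram has an $(\eps,0)$-differentially private stateless curator with strict running time $\poly(\lambda,n,1/\eps)$ and $(O((m+\log(n/\eps))/\eps),2^{-m})$-simultaneous accuracy.
\end{corollary}

\begin{proof}
Sample $\sigma$ and let $h(y)=\Ans(\sigma,\bin(y),q_y(D))$, with $\sigma$ and $D$ built into the circuit. For the analysis only, replace each row by the bin in which it lies, or by $\bot$ if there is none. This preserves neighbors. The truth table of $h$ is a fixed function of the table in Theorem~\ref{thm:local} for the resulting dataset. For accuracy, let $A$ be the set of nonempty bins.
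\end{proof}

\section{Separating Stateful from Stateless Curators}\label{sec:state}

In this section we prove our first separation.

\begin{theorem}\label{thm:state}
Assume that one-way functions exist. There is a family of counting queries over a universe $\cX\subseteq\zo^d$ with the following properties:
\begin{enumerate}[label=\roman*.]
\item For all $n$ and $\eps\in\N^{-1}$, it has an $(\eps,0)$-differentially private stateful curator with $(a,2^{-\lambda})$-simultaneous accuracy, where $a=O((d+\log(n/\eps))/\eps)$. The setup time, the memory and the time per query are strictly bounded by $\poly(\lambda,n,1/\eps)$.
\item Let $n=\poly(\lambda)$, let $\eps=O(\log\lambda)$, and let $\cM$ be an efficient mechanism. For all sufficiently large $\lambda$ at which $\cM$ is nontrivially accurate, there are neighbors $D,D'\in\cX^n$ and a polynomial-size test $T$, which uses $h$ only as an oracle, such that
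\[
\Pr_{h\sim\cM(D)}[T^h=1]>e^\eps\cdot\Pr_{h\sim\cM(D')}[T^h=1]+\frac1{13n}.
\]
\item If perfectly correct public-key encryption and NIWIs exist, there is a family satisfying Parts i and ii with $\cX=\zo^d$.
\end{enumerate}
\end{theorem}

Since $T$ sees only the truth table, Part \textit{ii} rules out stateless curators. Since $T$ is efficient, it also rules out computationally private summaries.

\subsection{The Family of Queries}

We use the schemes of Lemma~\ref{lem:enc}. The index $j$ ranges over $\{1,\ldots,\lambda\}$, and $b$ ranges over $\zo$.
\begin{itemize}
\item A \textbf{header} $\pi$ consists of $2\lambda$ labels $\ell_{j,b}$ and one commitment $\com$.
\item A row is a pair $x=(\pi,e)$, where $e=(e_{j,b})$ consists of $2\lambda$ ciphertexts.
\item A query is a tuple $y=(\pi,u,\kappa_1,\ldots,\kappa_\lambda)$ with $u\in\zo^\lambda$. It is \textbf{valid} if $\lab(\kappa_j)=\ell_{j,u_j}$ for all $j$.
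\end{itemize}
If $y$ is valid and has the same header as $x$, let
\[
q_y(x)=\bigoplus_{j=1}^{\lambda}\Dec(\kappa_j,e_{j,u_j}).
\]
Otherwise let $q_y(x)=0$.

Call $(\pi,e)$ \textbf{steady} if all valid queries with header $\pi$ take the same value on it. Call it \textbf{exceptional} if $\com$ is a commitment to $e$. The universe $\cX$ consists of the steady rows and the exceptional rows. Since $\Com$ is perfectly binding,
\begin{equation}\label{eq:one}
\text{two valid queries with the same header differ on at most one element of $\cX$.}
\end{equation}

\subsection{The Curator}

The curator measures the first query that it sees with each header. A later query with that header can have a very different answer only if the exceptional row is repeated many times, and a private histogram of the rows corrects for this.

\begin{figure}[H]
\rule{\textwidth}{.5pt}
\begin{algorithm}\label{alg:curator}
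${\tt FirstQueryCurator}_\eps(D)$ for $D\in\cX^n$ where $\eps\in\N^{-1}$
\begin{enumerate}[leftmargin=.3in]
\item Sample independent seeds $\sigma_1,\sigma_2$ from $\Seed_{d,n,\eps/2}$. Headers are padded to $d$ bits when used as bins.
\item List the nonzero entries of the table $W_x=\Ans(\sigma_1,x,c_x(D))$.
\item Create an empty register for each header that occurs in $D$ or in a string $x$ with $W_x\ne0$.
\item Answer $0$ to every invalid query. On a valid query $y$ with header $\pi$, do the following:
\begin{enumerate}
\item If $\pi$ has an empty register, store $y$ in it.
\item Let $y^\circ$ be the query in the register of $\pi$, or let $y^\circ=y$ if $\pi$ has no register.
\item Answer
\[
\Ans(\sigma_2,\pi,q_{y^\circ}(D))+\sum_{x:\,W_x\ne0}W_x\cdot\big(q_y(x)-q_{y^\circ}(x)\big).
\]
\end{enumerate}
\end{enumerate}
\end{algorithm}
\vspace{-.1in}
\rule{\textwidth}{.5pt}
\end{figure}

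\begin{proof}[Proof of Theorem \ref{thm:state} Part {\it i}]
There are at most $3n$ registers, so the bounds on time and memory follow from Theorem~\ref{thm:local} Part \textit{i}.

If $\pi$ has no register, then every query with header $\pi$ vanishes on $D$ and on the support of $W$. The answers are therefore unchanged if we always take $y^\circ$ to be the first valid query with header $\pi$. We analyze this version, in which $y^\circ$ depends only on the sequence of queries.

For privacy, first fix that sequence. Map a row $x$ with header $\pi$ to $\pi$ if the sequence contains a valid query with header $\pi$ and the first such query accepts $x$. Map every other row to $\bot$. This preserves neighbors, and the count of $\pi$ in the resulting dataset is $q_{y^\circ}(D)$. The answers are thus a fixed function of two tables from Theorem~\ref{thm:local} with independent seeds, so they are $(\eps,0)$-differentially private. Now consider an adaptive analyst, who may be assumed deterministic. The probability of a transcript consistent with the analyst equals the probability that its queries, asked as a fixed sequence, receive its answers. So the same bound holds.

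For accuracy, apply Theorem~\ref{thm:local} Part \textit{iii} to $\sigma_1$ with $A$ the set of rows of $D$, and to $\sigma_2$ with $A$ the set of their headers. Let $a'$ be the error bound given there. Neither event depends on the queries, and both hold with probability at least $1-2\cdot2^{-d}\ge1-2^{-\lambda}$. When they hold, the support of $W$ lies in $\cX$. Compare the answer with the identity
\[
q_y(D)=q_{y^\circ}(D)+\sum_{x\in\cX}c_x(D)\cdot\big(q_y(x)-q_{y^\circ}(x)\big).
\]
The first terms differ by at most $a'$. By \eqref{eq:one}, at most one $x$ contributes to the sums, so these also differ by at most $a'$.
\end{proof}

\subsection{The Lower Bound}

Fix an efficient, nontrivially accurate mechanism $\cM$. In each experiment below we sample independent keys $\kappa_{j,b}$ and use a single header $\pi$ with $\ell_{j,b}=\lab(\kappa_{j,b})$. For $u\in\zo^\lambda$, let $y_u$ be the valid query $(\pi,u,\kappa_{1,u_1},\ldots,\kappa_{\lambda,u_\lambda})$.

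For an array of bits $\tau=(\tau_{j,b})$, let $\tau(u)=\bigoplus_j\tau_{j,u_j}$. An \textbf{encryption of $\tau$} is $e=(\Enc(\kappa_{j,b},\tau_{j,b}))$, so that $q_{y_u}(\pi,e)=\tau(u)$. Call $\tau$ \textbf{flat} if $\tau_{j,0}=\tau_{j,1}$ for all $j$, in which case $\tau(u)$ does not depend on $u$. For $v\in\zo$, a \textbf{$v$-row} is a row $(\pi,e)$ in which $e$ encrypts a uniformly random flat array with $\tau(\cdot)=v$. These rows are steady by Lemma~\ref{lem:enc} Parts \textit{i}--\textit{ii}.

Let $p_i=\Pr[\bar h(y_u)=1]$ in the experiment where $\com$ commits to the zero string, $u$ is uniform, and $\cM$ is run on $i$ independent $1$-rows followed by $n-i$ independent $0$-rows. Accuracy gives $p_0\le1/3$ and $p_n\ge2/3$. So we can fix an index $i$ with
\[
p_i-p_{i-1}\ge\frac1{3n}.
\]

In the \textbf{tracing experiment}, we choose a uniformly random array $\tau^*$, let $e^*$ be an encryption of it, and let $\com$ be a commitment to $e^*$. The dataset $D$ consists of $i-1$ $1$-rows, then the exceptional row $(\pi,e^*)$, and then $n-i$ $0$-rows. Its neighbor $D'$ has a fresh $0$-row in position $i$. Both datasets are in $\cX^n$. Define
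\[
\score(h)=\E_u\big[\bar h(y_u)\cdot(2\tau^*(u)-1)\big]\in[-1,1].
\]

\begin{lemma}\label{lem:score}
Over the randomness of the tracing experiment and of $\cM$:
\begin{enumerate}[label=\roman*.]
\item $\E[\score(\cM(D))]\ge1/(6n)-\negl$.
\item $\E[\score(\cM(D'))^2]\le\negl$.
\end{enumerate}
\end{lemma}

We first deduce the lower bound and then return to the lemma.

\begin{proof}[Proof of Theorem \ref{thm:state} Part {\it ii}]
The score is at most $1$, so the first part of Lemma~\ref{lem:score} gives
\[
\Pr\Big[\score(\cM(D))\ge\frac1{12n}\Big]\ge\frac1{12n}-\negl .
\]
The second part and Markov's inequality give $\Pr[\score(\cM(D'))\ge1/(36n)]\le\negl$.

The test $T$ has $\pi$, the keys and $\tau^*$ built in. It estimates the score from $\lambda\cdot(36n)^2$ random values of $u$, and accepts if the estimate is at least $1/(18n)$. By Hoeffding's inequality, the estimate is within $1/(36n)$ of the score except with probability $2e^{-\lambda/2}$. Since $e^\eps\le\poly(\lambda)$, on average over the experiment we have
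\[
\Pr[T^{\cM(D)}=1]-e^\eps\cdot\Pr[T^{\cM(D')}=1]\ge\frac1{12n}-\negl>\frac1{13n}
\]
for large $\lambda$. Some fixed outcome $(D,D',T)$ of the experiment does at least as well.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score} Part {\it i}]
We must bound the expectation of $\bar h(y_u)\cdot(2\tau^*(u)-1)$ for a single uniform $u$, which we sample first. This random variable is bounded and efficiently computable. We change the experiment in two steps.

\emph{Step 1.} For each $j$ in turn, let $e^*_{j,1-u_j}$ encrypt $\tau^*_{j,u_j}$ in place of $\tau^*_{j,1-u_j}$. The key $\kappa_{j,1-u_j}$ is not part of $y_u$. It is used only through its label and through encryptions of bits that are chosen independently of it. By Lemma~\ref{lem:enc} Part \textit{iii}, the expectation changes negligibly.

\emph{Step 2.} Let $\com$ commit to the zero string. The coins of the commitment are used nowhere else, so by hiding the expectation again changes negligibly.

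Now $e^*$ encrypts a uniformly random flat array that is independent of $u$, and the value of this array is the uniform bit $v=\tau^*(u)$. Conditioned on $v=1$, we are in the experiment that defines $p_i$. Conditioned on $v=0$, we are in the one that defines $p_{i-1}$. The expectation is therefore $(p_i-p_{i-1})/2\ge1/(6n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:score} Part {\it ii}]
For independent uniform $u,u'$ and $h\sim\cM(D')$,
\[
\E[\score(h)^2]=\E\big[\bar h(y_u)\cdot\bar h(y_{u'})\cdot(-1)^{\tau^*(u)\oplus\tau^*(u')}\big].
\]
The variable on the right can be computed efficiently without the coins of $\com$. So its expectation changes negligibly if $\com$ commits to the zero string. After this change, $\tau^*$ is independent of $(h,y_u,y_{u'})$, because $D'$ does not contain $e^*$. For $u\ne u'$, the bit $\tau^*(u)\oplus\tau^*(u')$ is uniform. The expectation is then at most $\Pr[u=u']=2^{-\lambda}$.
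\end{proof}

\subsection{Removing the Restriction on the Universe}

Membership in $\cX$ may be hard to decide, so we now attach a proof of membership to each row.

\begin{proof}[Proof of Theorem \ref{thm:state} Part {\it iii}]
Use the public-key scheme in place of the encryption scheme of Lemma~\ref{lem:enc}. A key $\kappa$ is a string of coins for key generation, and $\lab(\kappa)$ is the resulting public key. A row is any triple $(\pi,e,\omega)$. Every query is $0$ on this row unless $\omega$ is an accepting NIWI for the statement
\begin{center}
``$e$ encrypts a flat array under the public keys in $\pi$, or $\com$ is a commitment to $e$.''
\end{center}
If $\omega$ is accepting, queries act on $(\pi,e)$ as before. By perfect soundness and perfect correctness, $(\pi,e)$ is then steady or exceptional.

The curator replaces each row that has a rejected proof by $\bot$, which satisfies no query. It removes the proofs from the other rows and runs Algorithm~\ref{alg:curator}. The proof of Part \textit{i} applies unchanged.

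In the lower bound, a $v$-row is proved using the first clause, with its plaintexts and encryption coins as the witness. The exceptional row is proved using the second clause, with the coins of $\com$ as the witness. In Step 1 of Lemma~\ref{lem:score} Part \textit{i}, the reduction receives one ciphertext of $e^*$ as its challenge. It generates the other ciphertexts and $\com$ itself, so it knows all the witnesses in use. After Step 1, the first clause also holds for $e^*$. By witness indistinguishability we can switch the proof in row $i$ to that clause. The coins of $\com$ are then unused, and Step 2 goes through. In Lemma~\ref{lem:score} Part \textit{ii}, every row already uses the first clause.
\end{proof}

\section{A Lower Bound for Summarizing Histograms}\label{sec:szk}

The attack of Section~\ref{sec:state} looks only at the truth table, so by Corollary~\ref{cor:stateless} it cannot work for an implicit histogram. In this section we use the circuit of the mechanism itself.

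The \textbf{encrypted-bit histogram} is defined from the scheme of Lemma~\ref{lem:enc}. A row is any pair of strings $(\ell,e)$ with the lengths of a label and a ciphertext. A query is a pair $y=(\kappa,b)$, and
\[
q_y(\ell,e)=1\iff\lab(\kappa)=\ell\ \text{ and }\ \Dec(\kappa,e)=b .
\]
Let $\bin(y)=(\lab(\kappa),b)$. By Lemma~\ref{lem:enc} Part \textit{ii}, this is an implicit histogram with $\cX=\zo^d$.

\begin{theorem}\label{thm:szk}
Build the encrypted-bit histogram from an SZK-secure one-way function. Let $n=\poly(\lambda)$, let $\eps=O(\log\lambda)$, and let $\cM$ be an efficient mechanism. Then for all sufficiently large $\lambda$, $\cM$ is not both nontrivially accurate and $(\eps,1/(50n))$-differentially private.
\end{theorem}

For an array $A\in\cX^{n\times N}$, let $\cM_A$ be the output distribution of $\cM$ when, independently for each $i$, its $i$-th input is a uniform choice among $A_{i,1},\ldots,A_{i,N}$. The next lemma says that $\cM_A$ depends very little on the particular sample $A$.

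\begin{lemma}\label{lem:forget}
Let $\cM:\cX^n\to\cR$ be $(\eps,\delta)$-differentially private with $\cR$ finite. If the entries of $A$ are drawn independently from a distribution $\cP$ on $\cX$, then
\[
\E_A\big[\Delta(\cM_A,\cM(\cP^n))\big]\le n\delta+\frac n2\sqrt{\frac{e^\eps}{N}} .
\]
\end{lemma}

As before, we use the lemma first and prove it afterwards.

\begin{proof}[Proof of Theorem \ref{thm:szk}]
Suppose that $\cM$ has both properties for infinitely many $\lambda$. Let $N=\lceil10^4n^2e^\eps\rceil$, which is polynomial in $\lambda$. For a key $\kappa$, let $\cP_{\kappa,b}$ be the distribution of $(\lab(\kappa),\Enc(\kappa,b))$. Choose $\kappa$ uniformly, and draw the entries of $A$ independently from $\cP_{\kappa,0}$ and those of $A'$ independently from $\cP_{\kappa,b}$. We show how to recognize $b$ from $(A,A')$.

Suppose that $b=0$. For each $\kappa$, Lemma~\ref{lem:forget} and the triangle inequality give
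\[
\E[\Delta(\cM_A,\cM_{A'})]\le2\Big(\frac1{50}+\frac1{200}\Big)=\frac1{20}.
\]
So $\Delta(\cM_A,\cM_{A'})\le1/10$ with probability at least $1/2$.

Suppose that $b=1$. The query $y=(\kappa,1)$ has value $0$ on every dataset drawn from $A$, and value $n$ on every dataset drawn from $A'$. The event $\bar h(y)=1$ thus has probability at most $1/3$ under $\cM_A$ and at least $2/3$ under $\cM_{A'}$. So $\Delta(\cM_A,\cM_{A'})\ge1/3$ always.

Given $(A,A')$, we can write down polynomial-size circuits that sample $\cM_A$ and $\cM_{A'}$. This does not require $\kappa$. Since $(1/3)^2>1/10$, we can polarize this pair and submit it to $\cO$. The oracle answers ``close'' with probability at least $1/2$ when $b=0$, and never when $b=1$. But $(A,A')$ consists only of $\lab(\kappa)$ and encryptions of a fixed sequence of $2nN$ bits. This contradicts Lemma~\ref{lem:enc} Part \textit{iii} for circuits with $\cO$-gates.
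\end{proof}

The reduction never evaluates $h$. The theorem therefore holds even for summaries from which answers take unbounded time to compute.

\begin{proof}[Proof of Lemma \ref{lem:forget}]
Let $\nu_i$ be the output distribution when the first $i$ inputs are drawn from $A$ as above and the others are drawn from $\cP$. Thus $\nu_0=\cM(\cP^n)$ and $\nu_n=\cM_A$. It suffices to show that $\E[\Delta(\nu_i,\nu_{i-1})]\le\delta+\frac12\sqrt{e^\eps/N}$ for each $i$.

Condition on the entries $A_{i',k}$ with $i'<i$. Let $\mu_x$ be the output distribution when input $i$ is fixed to $x$ and the other inputs are drawn as in $\nu_i$. Let $\mu=\E_{x\sim\cP}[\mu_x]$. Then
\[
\nu_{i-1}=\mu\qquad\text{and}\qquad\nu_i=\frac1N\sum_{k=1}^N\mu_{A_{i,k}} .
\]
Averaging the privacy guarantee shows that $\mu_x(V)\le e^\eps\mu(V)+\delta$ for every $x$ and every $V\subseteq\cR$. Write $\mu_x=g_x+r_x$, where $g_x(h)=\min\{\mu_x(h),e^\eps\mu(h)\}$. Taking $V=\{h:\mu_x(h)>e^\eps\mu(h)\}$ gives $\sum_hr_x(h)\le\delta$. So the terms $r_x$ contribute at most $2\delta$ to $\|\nu_i-\nu_{i-1}\|_1$.

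For the terms $g_x$, we have
\[
\E_x[g_x(h)^2]\le e^\eps\mu(h)\cdot\E_x[\mu_x(h)]=e^\eps\mu(h)^2 .
\]
The entries $A_{i,k}$ are independent, so by Jensen's inequality
\[
\sum_{h\in\cR}\E\left|\frac1N\sum_{k=1}^Ng_{A_{i,k}}(h)-\E_x[g_x(h)]\right|\le\sum_{h\in\cR}\mu(h)\sqrt{\frac{e^\eps}{N}}=\sqrt{\frac{e^\eps}{N}} .
\]
Adding the two contributions and dividing by 2 gives the bound.
\end{proof}

\section{Compact Representations with Computational Privacy}\label{sec:io}

We now show that the secrecy of a stateless curator can be replaced by obfuscation, at the price of computational privacy. The first part below applies the ``best-possible'' property of obfuscation \cite{GR07}. The second uses punctured programming \cite{SW14} to recover the per-query error of \cite[Theorem 1.6]{BV18} without locating any bin.

\begin{theorem}\label{thm:io}
Assume that one-way functions and indistinguishability obfuscation exist. Let $\eps\in\N^{-1}$, and let $n$ and $1/\eps$ be at most $\poly(\lambda)$. Then:
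\begin{enumerate}[label=\roman*.]
\item Every $(\eps,0)$-differentially private stateless curator can be converted into a computationally $\eps$-private summary with the same distribution of truth tables.
\item Every implicit histogram has a computationally $\eps$-private summary that, for every $\beta\in(0,1)$, has $(a,\beta+\negl)$-per-query accuracy for
\[
a=\left\lceil\frac2\eps\log\frac2\beta\right\rceil .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of {\it i}]
Pad the curator's circuit $h$ to a fixed size, and publish $\iO(h)$. Let $h^*$ be the lexicographically first circuit of that size with the same truth table as $h$. The inefficient mechanism that publishes $\iO(h^*)$ is a post-processing of the truth table, so it is $(\eps,0)$-differentially private. On every dataset, its output is computationally indistinguishable from $\iO(h)$. Passing to this mechanism on $D$, and back on $D'$, changes the privacy inequality by a negligible amount.
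\end{proof}

\begin{proof}[Proof of {\it ii}]
Let $F$ be a puncturable pseudorandom function on $\zo^m$. Let $S'$ map a uniform string of its output length to within distance $2^{-\lambda}$ of $\Geo_\eps$ clamped to $[-n,n]$. Sample a key $K$, and publish an obfuscation of the suitably padded circuit
\[
h(y)=\big(q_y(D)+S'(F_K(\bin(y)))\big)\ \text{clamped to }[0,n].
\]
Accuracy follows from \eqref{eq:tail} and the pseudorandomness of $F$.

For privacy, fix neighbors $D,D'$. Let $D^-$ consist of their $n-1$ common rows. Let $Z$ be the set of at most two bins in which the remaining rows lie. The reductions receive $Z$ and its counts as non-uniform advice.

The circuit $h$ is equivalent to one that stores the answers for the bins in $Z$, and computes all other answers from $D^-$ and the key $K$ punctured at $Z$. By the security of $\iO$, we may obfuscate that circuit instead. By the security of the punctured key, we may then compute the stored answers using uniform strings in place of $F_K(z)$. At a further cost of $2\cdot2^{-\lambda}$, we may use exact $\Geo_\eps$ noise, since clamping the noise does not affect the clamped answer.

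Make the same changes for $D'$. The two resulting distributions are obtained by the same post-processing from the noisy counts of $Z$ under $D$ and under $D'$. They therefore satisfy the privacy inequality with $\delta=0$, and all our changes together add a negligible term.
\end{proof}

Combining Theorem~\ref{thm:szk} with Theorem~\ref{thm:io} Part \textit{ii} gives our last separation. The obfuscator does not need to be secure against the SZK oracle.

\begin{corollary}\label{cor:cdp}
Assume that SZK-secure one-way functions and indistinguishability obfuscation exist. There is an implicit histogram over $\zo^d$ such that for every $n=\poly(\lambda)$ and every constant $\eps\in\N^{-1}$:
\begin{enumerate}[label=\roman*.]
\item It has a computationally $\eps$-private summary with $(O(1/\eps),1/100)$-per-query accuracy for all large $\lambda$.
\item It has no nontrivially accurate summary that is $(O(\log\lambda),1/(50n))$-differentially private.
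\end{enumerate}
\end{corollary}

\end{document}
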